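\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\tc{{\mathsf{TC}}}
\def\cat{{\mathsf{cat}}}
\def\gen{{\mathsf g}}
\def\cX{{\mathcal X}}
\def\cP{{\mathcal P}}
\def\be{{\mathbf e}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\Conf}{Conf}

\title[Limited foresight and the cost of replanning]{Autonomous motion with limited foresight and the topological cost of replanning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farber, Kurz and Pillin proved that motion of the environment does not increase the topological complexity of motion planning, provided that this motion is known in advance. We study what happens when it is known only $h$ units of time ahead. The environment comes to rest at an unknown moment not later than $T$, and the system must settle at its target within time $\delta$ of that moment. Suppose that $T/(h+\delta)$ is not an integer, and let $r$ be its integer part. We measure complexity by ordered lists of continuous rules with open domains. For a smooth bundle $F\to E\to B$ with connected base and fibre, and a fixed task, we prove that the complexity is exactly $r+1$ times the complexity with full foresight. When the initial and terminal states are part of the input, its rate of growth in $r$ equals the Lusternik--Schnirelmann category of the connecting map $\Omega B\to F$. For $n$ point robots in $\R^d$, $d\ge2$, and $m$ moving point obstacles which stop with a fixed clearance from the targets, it exceeds the parametrised topological complexity by exactly $r\cdot\min(n,m)$. This last result holds also for arbitrary partitions into domains of continuity.
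\end{abstract}

\maketitle

\section{Modelling autonomous systems with a limited view of the future}

\subsection{} Suppose that a robot is sent to a loading bay in a warehouse where other vehicles are at work. The bay may be blocked for a while, so we cannot ask the robot to arrive at once. We can ask it to arrive soon after the other vehicles have stopped and left the bay free. The robot predicts their motion for a short time only, and so it cannot tell a pause from the final stop. In this paper we ask how many continuous rules the motion algorithm of such a robot needs, compared with that of a robot which knows the whole future.

\subsection{}\label{sec:12} We use the parametrised approach of Cohen, Farber and Weinberger \cite{CFW21,CFW22}. The system and its environment are described by a bundle $p:E\to B$. A point $b\in B$ is a state of the environment, and the fibre $E_b\cong F$ consists of the states of the system compatible with $b$. Let $E^2_B$ be the space of pairs of points lying in one fibre, and $E^I_B$ the space of paths $I=[0,1]\to E$ lying in one fibre. The parametrised topological complexity $\tc[p:E\to B]$ is the sectional category of the Hurewicz fibration
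$$\Pi:E^I_B\to E^2_B,\qquad \Pi(\lambda)=(\lambda(0),\lambda(1)).$$
All categories and complexities are normalised, so that the value $k$ corresponds to $k+1$ sets.

The main example is the Fadell--Neuwirth bundle
\begin{equation}\label{fn}
p:\Conf(\R^d,n+m)\to\Conf(\R^d,m),
\end{equation}
which describes $n$ point robots and $m$ point obstacles. Its complexity is $2n+m-1$ for odd $d\ge 3$ and $2n+m-2$ for even $d$, see \cite{CFW21,CFW22,FW23}.

\subsection{} Farber, Kurz and Pillin \cite{FKP} allow the environment to move along a path $\gamma$ in $B$. Extending a result of Farber, Grant and Yuzvinsky \cite{FGY}, they prove that the complexity is still $\tc[p:E\to B]$ if the whole of $\gamma$ is known at the start \cite[Theorem 8]{FKP}. They suggest in \cite[\S 3.2]{FKP} that in practice this knowledge may come from predictions over short intervals. They also set the goal of reaching a target whatever the environment does, and observe that a target is in general available only over a subset of $B$, see \cite[\S 4.8]{FKP}.

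\subsection{} We show how much of their theorem survives when the predictions are short. The system sees $h$ units of time ahead. The environment stops at an unknown moment not later than $T$, and the system must be at its target from $\delta$ units of time after that moment onwards. We write $\tc_h$ for the least complexity of such an algorithm, its rules being applied in a fixed order of priority; precise definitions are in \S\ref{sec:2}. Throughout the paper, for finite $h$,
\begin{equation}\label{r}
\frac{T}{h+\delta}\ \mbox{ is not an integer,\quad and }\quad r=\Big\lfloor \frac{T}{h+\delta}\Big\rfloor .
\end{equation}
For $h=\infty$ we put $r=0$. Bundles are smooth, with connected base and fibre. The main results are the following.

\begin{enumerate}
\item[(a)] For a fixed initial state and a fixed target, available over a nonempty closed subset of $B$, one has $\tc_h=(r+1)\cdot\tc_\infty$. See Corollary \ref{cor:main}.

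\item[(b)] For the inputs of \cite[Theorem 8]{FKP} one has $\tc_\infty=\tc[p:E\to B]$, whereas
$$\tc_h\ \ge\ \tc[p:E\to B]+r\cdot\cat(\partial),$$
where $\partial:\Omega B\to F$ is the connecting map. Moreover $\tc_h/r\to\cat(\partial)$ as $r\to\infty$, and $\tc_h$ stays bounded if and only if $\partial$ is null-homotopic. See Corollary \ref{cor:main}.

\item[(c)] For the bundle (\ref{fn}), with targets given as points of $\R^d$ and obstacles which stop at distance at least $\rho>0$ from them, one has
$$\tc_h=\tc[p:E\to B]+r\cdot\min(n,m).$$
See Theorem \ref{thm:fn}.
\end{enumerate}

The lower bound in (c) holds for arbitrary partitions into domains of continuity. It has a version for smooth obstacle motions of bounded speed, which applies to the reaction mechanisms of \cite{FKP}. In (a) and (b), for arbitrary partitions, we prove that the growth is still linear whenever it is linear for $\tc_h$, but we do not determine its rate in general (Theorem \ref{thm:part}).

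\subsection{} The closest earlier invariant with linear growth is the sequential parametrised complexity of Farber and Paul \cite{FP1,FP2}, which builds on work of Rudyak \cite{Rud}. There the system visits several states, all known at the start, and the complexity is a sectional category. Here only one arrival is required, and the cost comes from the order in which information is received. Our proof of (c) uses cup products and projections to a line, in the spirit of \cite{CFW21,FW23,FP2}. The lower bounds in (a) and (b) need a different argument, based on a pointwise level of discontinuity of the kind introduced by Hertling \cite{Her}. In \S\ref{sec:phantom} we give an example with $\tc_h=r+1$ in which a system with full foresight can make all possible intermediate visits using only two rules.

\section{Tasks, prediction horizons and plans}\label{sec:2}

This section contains the definitions and some preliminary lemmas. We assume that $B$ is a connected smooth manifold without boundary and that $p:E\to B$ is a smooth locally trivial bundle. Its fibre $F$ is a connected manifold, possibly with boundary.

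\subsection{} We begin with the information which the system receives at the start.

\begin{definition}
A family of tasks consists of a connected topological manifold $C$ (possibly with boundary), a continuous map $C\to E$, $c\mapsto e_c$, a closed set $A\subset B\times C$, and a continuous map $\sigma:A\to E$ with $p(\sigma(b,c))=b$. The family is regular if $A\to C$ is a locally trivial bundle with nonempty fibre.
\end{definition}

The task $c$ starts at the state $e_c$. Its target is available under the conditions $b$ when $(b,c)\in A$, and it is then the state $\sigma(b,c)$. Two regular families are of special interest.

\begin{itemize}
\item {\it A single task.} Here $C$ is a point and $\sigma$ is a section of $p$ over a nonempty closed set $A\subset B$. This is a navigation target in the sense of \cite[\S 4.8]{FKP}.
\item {\it The family of terminal states.} Here $C=E\times E$. The task $(e,e')$ starts at $e$, and its target $e'$ is available only over $p(e')$. This is the setting of \cite[Theorem 8]{FKP}.
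\end{itemize}

\subsection{} Fix $T>0$, $\delta>0$ and $h\in[0,\infty]$. A continuous path $\gamma:[0,T]\to B$ is always extended by $\gamma(t)=\gamma(T)$ for $t\ge T$. Path spaces carry the compact-open topology. Put
$$\cP=\{(c,\gamma);\ \gamma(0)=p(e_c)\},\qquad \cX=\{(c,\gamma)\in\cP;\ (\gamma(T),c)\in A\}.$$
The space $\cP$ is metrisable, and its closed subset $\cX$ is {\it the space of inputs}. For $U\subset C$ we write $\cP_U$ and $\cX_U$ for the parts where $c\in U$.

Let $\gamma^\tau(t)=\gamma(\min(t,\tau))$ be the path $\gamma$ stopped at time $\tau\ge 0$, and for $x=(c,\gamma)$ let $x^\tau=(c,\gamma^\tau)$. The equality $x^\tau=x$ says that the environment is at rest from time $\tau$ on. Note that $x\in \cX$ does not imply $x^\tau\in\cX$.

\begin{definition}\label{def:alg}
A motion algorithm with horizon $h$ and settling time $\delta$ is a map $s:\cX\to E^{[0,T+\delta]}$, not necessarily continuous, such that for all inputs $x=(c,\gamma)$ and $y$:
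\begin{enumerate}
\item[(A1)] $s(x)(0)=e_c$ and $p(s(x)(t))=\gamma(t)$ for all $t$;
\item[(A2)] if $x^\tau=x$ then $s(x)(t)=\sigma(\gamma(T),c)$ for all $t\ge\tau+\delta$;
\item[(A3)] if $x^{t+h}=y^{t+h}$ then $s(x)(t)=s(y)(t)$.
\end{enumerate}
\end{definition}

Condition (A3) allows unlimited memory, and it is void for $h=\infty$. Condition (A2) does not appear in \cite{FKP}. Some such condition is needed for the question to have content, since otherwise the system could wait until it has seen all of $\gamma$. With full foresight (A2) costs nothing, see Corollary \ref{cor:inf}.

\subsection{} Suppose that continuous rules are given on the sets of an open cover $W_0,\dots,W_k$, and that we always apply the first rule whose domain contains the input. The number of the rule applied is an upper semicontinuous function of the input. This motivates the following definition.

\begin{definition}
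A rank function for a map $\phi:Y\to Z$ is an upper semicontinuous function $\nu:Y\to\{0,1,2,\dots\}$ such that the restriction of $\phi$ to each level set of $\nu$ is continuous. The complexity of $\phi$ is the least $k$ such that $\phi$ has a rank function $\nu\le k$. We denote by $\tc_h$ the least complexity of a motion algorithm with horizon $h$ and settling time $\delta$.
\end{definition}

Up to a shift by one, the complexity of a map is Hertling's level of discontinuity, see \cite{Her}, \cite[\S 5.1]{Pau} and \cite{dB}. As in \cite{FKP}, it refers to the map from the input to the whole motion. It does not count the formulae in a feedback law, which may be used repeatedly during one motion.

\begin{lemma}\label{lm:sum}
Let $\nu_1,\dots,\nu_q$ be upper semicontinuous integer valued functions. On a level set of their sum each $\nu_i$ is locally constant. In particular, a sum of rank functions for $\phi_1,\dots,\phi_q$ is a rank function for $(\phi_1,\dots,\phi_q)$.
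\end{lemma}

\begin{proof}
For $y$ near $x$ one has $\nu_i(y)\le\nu_i(x)$ for all $i$. If the sums agree, these are equalities.
\end{proof}

\subsection{}\label{sec:transport} We need a parallel transport along continuous paths which does not look into the future. Pull $p$ back by the evaluation map $B^{[0,T]}\times[0,T]\to B$. A bundle over the product of a paracompact space and an interval has isomorphic restrictions to the two ends \cite[Chapter 4, \S 9]{Hus}. We obtain homeomorphisms $Q_\gamma:E_{\gamma(0)}\to E_{\gamma(T)}$ such that $Q_\gamma^{\pm1}(e)$ is continuous in $(\gamma,e)$. Replacing $Q_\gamma$ by $Q_\gamma Q_{\gamma^0}^{-1}$, we may assume that $Q_\gamma$ is the identity for constant $\gamma$. Put
$$P_t=Q_{\gamma^t}:E_{\gamma(0)}\to E_{\gamma(t)}.$$
Then $P_0$ is the identity, $P_t$ depends only on $\gamma^t$, and $P_t=P_T$ whenever $\gamma^t=\gamma$.

Define
$$f:\cX\to E^2_B,\qquad f(c,\gamma)=\big(e_c,\ P_T^{-1}\sigma(\gamma(T),c)\big).$$
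{\it A plan} for an input $x$ is a path in $\Pi^{-1}(f(x))$. It leads, within the initial fibre, to the point which the transport will carry to the target. For $Y\subset\cX$ let $\gen(Y)$ be the sectional category of the fibration $f^*\Pi$ over $Y$. Thus $\gen(Y)\le k$ if $Y$ is covered by $k+1$ relatively open sets, each carrying a continuous family of plans. Clearly $\gen(Y)\le\tc[p:E\to B]<\infty$. By the homotopy lifting property,
\begin{equation}\label{deform}
\gen(Y)\le\gen(Y')\quad\mbox{if $Y$ can be deformed into $Y'$ within $\cX$.}
\end{equation}

Suppose that the family is regular. The map $\cX\to A$, $(c,\gamma)\mapsto(\gamma(T),c)$, is induced from the path fibration of $B$. Hence $\cX\to C$ is a Hurewicz fibration. By (\ref{deform}), the number
$$\kappa=\gen(\cX_c)$$
does not depend on $c\in C$, and
\begin{equation}\label{categorical}
\gen(\cX_U)\le\kappa\quad\mbox{if the inclusion $U\to C$ is null-homotopic.}
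\end{equation}
Equivalently, $\kappa$ is the Lusternik--Schnirelmann category of the map
\begin{equation}\label{fc}
f_c:\cX_c\to E_{p(e_c)}\cong F,\qquad \gamma\mapsto P_T^{-1}\sigma(\gamma(T),c),
\end{equation}
that is, the least $k$ such that $\cX_c$ is covered by $k+1$ open sets on which $f_c$ is null-homotopic. In particular $\kappa\le\cat(F)$.

For the family of terminal states and $c=(e,e)$ we have $\cX_c=\Omega B$, and $f_c$ is the connecting map $\partial$, up to homotopy and reversal of loops. Besides, the constant paths give a right inverse of $f$. Hence for this family
\begin{equation}\label{terminal}
\kappa=\cat(\partial),\qquad \gen(\cX)=\tc[p:E\to B].
\end{equation}

\subsection{} The next lemma is proved in the Appendix.

\begin{lemma}\label{lm:tech}
\begin{enumerate}
\item[(a)] Let $Z$ be closed in $Y\subset\cX$. A continuous family of plans on $Z$ extends to a neighbourhood of $Z$ in $Y$.
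\item[(b)] Let $Z$ be closed in $Y\subset\cP$. A continuous map $\lambda:Z\to E^I_B$ with $\lambda(c,\gamma)(0)=e_c$ extends to a continuous map on $Y$ with the same property.
\item[(c)] To each pair $\lambda,\lambda'\in E^I_B$ with $\lambda(0)=\lambda'(0)$ one can continuously assign a path $J(\lambda,\lambda')\in E^I_B$ from $\lambda(1)$ to $\lambda'(1)$, which is constant if $\lambda=\lambda'$.
\item[(d)] Let the family be regular, and let $y\in\cX$ and $0\le a<T$. There is a continuous map $\Theta$ from a neighbourhood of $y^a$ in $\{z\in\cP;\ z^a=z\}$ to $\cX$ such that $\Theta(y^a)=y$ and $\Theta(z)^a=z$ for all $z$.
\end{enumerate}
\end{lemma}

{\it A planner} on $\cP_U$ is a map $\lambda:\cP_U\to E^I_B$ such that $\lambda(c,\gamma)$ always starts at $e_c$ and is a plan whenever $(c,\gamma)\in\cX$. If $U$ is not mentioned then $U=C$.

\begin{lemma}\label{lm:plans}
\begin{enumerate}
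\item[(a)] Every family of plans on $Y\subset\cX$ has complexity at least $\gen(Y)$.
\item[(b)] For every $U\subset C$ there is a planner on $\cP_U$ of complexity at most $\gen(\cX_U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\nu$ is a rank function then $\{\nu=i\}$ is closed in the open set $\{\nu\le i\}$. By Lemma \ref{lm:tech}(a), each level set lies in an open subset of $Y$ carrying a continuous family of plans.

(b) Let $k=\gen(\cX_U)$. Shrinking an open cover, we cover $\cX_U$ by closed sets $Z_0,\dots,Z_k$ carrying continuous families of plans. Extend these families to $\cP_U$ by Lemma \ref{lm:tech}(b). Let $\nu(x)$ be the largest $i$ with $x\in Z_i$, or $0$ if there is none. This function is upper semicontinuous, and at the point $x$ we use the extension number $\nu(x)$.
\end{proof}

\section{The replanning algorithm}\label{sec:3}

In this section we turn planners into an algorithm with horizon $h$. The algorithm acts $r+1$ times, each time as if the environment were about to stop for good. Each step combines a plan with parallel transport, as in the algorithm of \cite[\S 3.4]{FKP}. The family of tasks need not be regular. Put
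$$\ell=\frac T{r+1}<h+\delta,\qquad t_j=(j+1)\ell,\quad j=0,\dots,r.$$

\begin{proposition}\label{prop:replan}
Let $\lambda^0,\dots,\lambda^r$ be planners, and put $\lambda_j(x)=\lambda^j(x^{t_j})$. Suppose that the map $(\lambda_0,\dots,\lambda_r)$ has complexity at most $k$ on $\cX$, and that $\lambda^j\ne\lambda^{j-1}$ for at most $k'$ values of $j$. Then $\tc_h\le k+k'$.
\end{proposition}

\begin{proof}
Let $\epsilon=\min(\ell,\delta,h+\delta-\ell)$ and call $[j\ell+\delta-\epsilon,\ j\ell+\delta]$ {\it the $j$-th window}. The windows have disjoint interiors. For $x\in\cX$ define a path $\xi:[0,T+\delta]\to E_{\gamma(0)}$ as follows. It starts at $e_c$ and does not move outside the windows. It follows $\lambda_0(x)$ in window $0$ and $J(\lambda_{j-1}(x),\lambda_j(x))$ in window $j\ge1$. There is one exception: if $\lambda^j\ne\lambda^{j-1}$ and $x$ lies in the closed set
$$S_j=\{x\in\cX;\ x^{t_{j-1}}=x^{t_j}\in\cX\},$$
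then $\xi$ does not move in window $j$. In this case $\lambda_{j-1}(x)$ and $\lambda_j(x)$ are plans for the same input and have the same end point. So in all cases $\xi$ is at $\lambda_j(x)(1)$ at the end of window $j$. Put
$$s(x)(t)=P_t\,\xi(t).$$

Property (A1) is clear. If window $j$ has begun by time $t$ then $t+h\ge j\ell+\delta-\epsilon+h\ge t_j$. The motion up to the end of that window is determined by $x^{t_j}$ and the transport, and (A3) follows.

To check (A2), let $x^\tau=x$ with $\tau\le T$, and choose $j$ with $j\ell\le\tau\le t_j$. Then $x^{t_i}=x$ for all $i\ge j$. Hence $\lambda_j(x)$ is a plan for $x$. In each later window $\xi$ does not move, either by the exception or because $J(\lambda,\lambda)$ is constant. So $\xi(t)=P_T^{-1}\sigma(\gamma(T),c)$ for $t\ge j\ell+\delta$. Since $P_t=P_T$ for $t\ge\tau$, we obtain (A2).

Finally, add the indicator functions of the at most $k'$ relevant sets $S_j$ to a rank function for $(\lambda_0,\dots,\lambda_r)$. By Lemma \ref{lm:sum} the sum is a rank function for $s$.
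\end{proof}

Conversely, an algorithm produces plans. Write $s_u(x)=s(x)|_{[0,u]}$. If $x^\tau=x$ and $u=\tau+\delta$ then, by (A1) and (A2), the path
\begin{equation}\label{extract}
t\mapsto P_t^{-1}s(x)(t),\qquad t\in[0,u],
\end{equation}
rescaled to $I$, is a plan for $x$. It depends continuously on the pair $(x,s_u(x))$.

\begin{corollary}\label{cor:inf}
One has $\tc_\infty=\gen(\cX)$ and $\tc_h\le(r+1)\cdot\tc_\infty$.
\end{corollary}

\begin{proof}
Formula (\ref{extract}) with $\tau=T$ and Lemma \ref{lm:plans}(a) give $\tc_\infty\ge\gen(\cX)$. Take all $\lambda^j$ equal to the planner of Lemma \ref{lm:plans}(b), with rank function $\nu\le\gen(\cX)$. Then $\sum_j\nu(x^{t_j})$ is a rank function for $(\lambda_0,\dots,\lambda_r)$, so $\tc_h\le(r+1)\gen(\cX)$. This includes the case $h=\infty$, $r=0$.
\end{proof}

In particular $\tc_\infty$ does not depend on $\delta$, nor, by rescaling time, on $T$. The same holds for $\kappa$, which is the value of $\tc_\infty$ for one task of the family. This also shows that $\kappa$ does not depend on the choice of the transport.

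\section{The case when the external conditions are known only a short time ahead}\label{sec:4}

\subsection{} In this section $h<\infty$ and the family of tasks is regular. We show that each replanning costs at least $\kappa$, and that asymptotically it costs exactly $\kappa$.

\begin{theorem}\label{thm:main}
For a regular family of tasks, and $r$ as in (\ref{r}), one has
\begin{equation}\label{main}
\tc_\infty+r\kappa\ \le\ \tc_h\ \le\ (r+1)\kappa+K\big\lceil\sqrt{r+1}\,\big\rceil,
\end{equation}
where $K=(\cat(C)+1)(\tc_\infty+1)+1$. If $\kappa=0$ then $\tc_h\le\cat(C)$.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] For a single task, $\tc_h=(r+1)\cdot\tc_\infty$.
\item[(b)] For the family of terminal states, $\tc_\infty=\tc[p:E\to B]$ and
$$\tc[p:E\to B]+r\cdot\cat(\partial)\ \le\ \tc_h\ \le\ (r+1)\cdot\tc[p:E\to B].$$
Moreover, $\tc_h=r\cdot\cat(\partial)+O(\sqrt r)$ as $r\to\infty$, and $\tc_h$ is bounded if and only if $\partial:\Omega B\to F$ is null-homotopic.
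\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} and Corollary \ref{cor:inf}. In (a) one has $\kappa=\tc_\infty$, and in (b) one uses (\ref{terminal}).
\end{proof}

If $T/(h+\delta)$ equals an integer $r$, the proofs in this paper give the upper bounds as stated and the lower bounds with $r-1$ in place of $r$.

\subsection{Rounds}\label{sec:rounds} For the lower bounds we let the environment make $r+1$ quick moves, separated by pauses of length $h+\delta$. Put
$$\epsilon=\frac{T-r(h+\delta)}{r+1}>0,\qquad a_j=j(h+\delta+\epsilon),\qquad u_j=a_j+\epsilon+\delta .$$
Move number $j$ takes place during $[a_j,a_j+\epsilon]$. Note that $a_r+\epsilon=T$, and that
\begin{equation}\label{times}
u_{j-1}+h=a_j<T\quad\mbox{for}\quad j=1,\dots,r.
\end{equation}
For $z\in\cX$ and $0\le j\le r$ define
$$Y=\{x\in\cX;\ x^\epsilon=x\},\qquad Y_j(z)=\{x\in\cX;\ x^{a_j}=z^{a_j},\ x^{a_j+\epsilon}=x\}.$$
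These sets are nonempty, and
\begin{equation}\label{rounds}
\gen(Y)\ge\tc_\infty,\qquad \gen(Y_j(z))\ge\kappa .
\end{equation}
Indeed, speeding up the paths deforms $\cX$ into $Y$. For $z=(c,\alpha)$, send $(c,\gamma)\in\cX_c$ to the input whose path follows $\alpha$ until time $a_j$, retraces this part in time $\epsilon/2$, runs through $\gamma$ in time $\epsilon/2$, and then rests. This map $\cX_c\to\cX_c$ is homotopic to the identity and has image in $Y_j(z)$. Now (\ref{rounds}) follows from (\ref{deform}).

By (\ref{extract}) and Lemma \ref{lm:plans}(a), for every algorithm $s$,
\begin{equation}\label{hard}
\mbox{$s_{u_0}|_Y$ has complexity $\ge\tc_\infty$,}\qquad \mbox{$s_{u_j}|_{Y_j(z)}$ has complexity $\ge\kappa$.}
\end{equation}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}} We must show that the costs (\ref{hard}) add up. Let $s$ be an algorithm of finite complexity $k$. For $x\in\cX$ let $\lev_u(x)$ be the least value $\nu(x)$, where $\nu$ runs over the rank functions for the restrictions of $s_u$ to open neighbourhoods of $x$ in $\cX$. Clearly
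$$\lev_u\le\lev_{u'}\le k\quad\mbox{for}\quad u\le u'.$$
The key point is that a level, once reached, cannot be lost through any later behaviour of the environment.

\begin{lemma}\label{lm:lev}
\begin{enumerate}
\item[(a)] $\lev_u$ is a rank function for $s_u$.
\item[(b)] If $a=u+h<T$ and $x^a=y^a$, then $\lev_u(x)=\lev_u(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu$ realise the minimum at $x$. For $y$ near $x$ we have
$$\lev_u(y)\le\nu(y)\le\nu(x)=\lev_u(x).$$
So $\lev_u$ is upper semicontinuous. Moreover, near $x$ the level set of $\lev_u$ through $x$ lies in a level set of $\nu$, on which $s_u$ is continuous.

(b) Take $\Theta$ from Lemma \ref{lm:tech}(d) for $y$ and $a$. The map $\Psi(z)=\Theta(z^a)$ is defined and continuous near $x$ in $\cX$, and $\Psi(x)=y$. Since $\Psi(z)^a=z^a$, property (A3) gives $s_u\circ\Psi=s_u$. Hence, if $\nu$ is a rank function for $s_u$ near $y$, then $\nu\circ\Psi$ is one near $x$. Thus $\lev_u(x)\le\lev_u(y)$, and the claim follows by symmetry.
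\end{proof}

We now construct inputs $x_0,\dots,x_r$ with
$$\lev_{u_j}(x_j)\ge\tc_\infty+j\kappa.$$
The existence of $x_0\in Y$ follows from Lemma \ref{lm:lev}(a) and (\ref{hard}). Suppose that $x_{j-1}$ has been found, and put $q=\lev_{u_{j-1}}(x_{j-1})$. By (\ref{times}) and Lemma \ref{lm:lev}(b), every $x\in Y_j(x_{j-1})$ satisfies
$$\lev_{u_j}(x)\ge\lev_{u_{j-1}}(x)=q.$$
Therefore $\lev_{u_j}-q$ is nonnegative on $Y_j(x_{j-1})$, and it is a rank function for the restriction of $s_{u_j}$ to this set. By (\ref{hard}) it takes a value at least $\kappa$ at some point $x_j$. This completes the induction, and $k\ge\lev_{u_r}(x_r)\ge\tc_\infty+r\kappa$. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}} Let $D=\cat(C)$, and let $U_0,\dots,U_D$ be an open cover of $C$ by sets which are null-homotopic in $C$.

If $\kappa=0$ then, by (\ref{categorical}) and Lemma \ref{lm:plans}(b), there is a continuous planner on each $\cP_{U_i}$. Choose a closed cover by sets $C_i\subset U_i$, and for the task $c$ use the planner number $\nu(c)=\max\{i;\ c\in C_i\}$. Take all $\lambda^j$ equal to the resulting planner. As $\nu$ depends only on $c$, it is a rank function for the whole tuple $(\lambda_0,\dots,\lambda_r)$. Hence $\tc_h\le D$.

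In general we change the planner from time to time, so that no task is expensive for long. The covers we use are of the Kolmogorov--Ostrand type, compare \cite{Ost,Dra}. Let $\phi_0,\dots,\phi_D$ be a partition of unity subordinate to $U_0,\dots,U_D$. For $0<\theta<1/(D+1)$ put
$$V_\theta=\{c\in C;\ \phi_i(c)\ne\theta\mbox{ for all }i\}.$$
The least $i$ with $\phi_i(c)>\theta$ is locally constant on $V_\theta$. So $V_\theta$ is a disjoint union of open subsets of the sets $U_i$, and it is null-homotopic in $C$. A point $c$ lies outside $V_\theta$ for at most $D+1$ values of $\theta$.

On the open set $\cP_{V_\theta}$ take a planner with a rank function at most $\kappa$. On its complement use a planner defined on all of $\cP$ with a rank function at most $\tc_\infty$, and increase that rank function by $\kappa+1$. Together they form a planner on $\cP$. It has a rank function which is at most $\kappa$ over $V_\theta$ and at most $\kappa+1+\tc_\infty$ elsewhere.

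Let $L=\lceil\sqrt{r+1}\,\rceil$. Split $0,\dots,r$ into at most $L$ blocks, each consisting of at most $L$ consecutive indices. Use the planner just constructed, with a different $\theta$ in each block. For any input, the rank of $x^{t_j}$ can exceed $\kappa$ in at most $D+1$ blocks. By Lemma \ref{lm:sum} and Proposition \ref{prop:replan},
$$\tc_h\le(r+1)\kappa+(D+1)L(\tc_\infty+1)+L-1,$$
which implies the upper bound in (\ref{main}). \qed

\subsection{Arbitrary partitions} Linear growth does not depend on the rules being ordered. The following proof uses nested discontinuities, similar to the witnesses of discontinuity of Ziegler \cite{Zie}.

\begin{theorem}\label{thm:part}
Let the family be regular with $\kappa>0$, and let $s$ be an algorithm with horizon $h$ and settling time $\delta$. Any partition of $\cX$ into sets on which $s$ is continuous has at least $r+2$ parts.
\end{theorem}

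\begin{proof}
Fix a metric on $E$ and use the uniform distance between paths. Start with any $x_{-1}\in\cX$. By (\ref{hard}), for $j=0,\dots,r$ we can successively choose a point $x_j$ at which the restriction of $s_{u_j}$ to $Y_j=Y_j(x_{j-1})$ is discontinuous. So there is $\eta>0$ such that, for each $j$, there are points $z\in Y_j$ arbitrarily close to $x_j$ with
\begin{equation}\label{jump}
\mathrm{dist}(s_{u_j}(z),s_{u_j}(x_j))>\eta.
\end{equation}
By construction $x_r^{a_{j+1}}=x_j$ for $0\le j<r$.

Given a partition, choose for each input $y$ an open neighbourhood $V(y)$ such that the inputs of $V(y)$ lying in the same part as $y$ have outputs within $\eta$ of $s(y)$. We construct inputs $y_{r+1}=x_r,\ y_r,\dots,y_0$ such that for $j\le r$:
\begin{enumerate}
\item[(i)] $y_j\in V(y_i)$ for all $i>j$;
\item[(ii)] $y_j^{a_j}=x_r^{a_j}$;
\item[(iii)] $\mathrm{dist}(s_{u_j}(y_j),s_{u_j}(x_j))>\eta$.
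\end{enumerate}
For $y_r$ take a point $z\in Y_r\cap V(x_r)$ satisfying (\ref{jump}). For $j<r$ we have $y_{j+1}^{a_{j+1}}=x_j$. Take $\Theta$ from Lemma \ref{lm:tech}(d) for $y_{j+1}$ and $a_{j+1}$, and put $y_j=\Theta(z)$, where $z\in Y_j$ satisfies (\ref{jump}). If $z$ is close enough to $x_j$, then $y_j$ is close to $y_{j+1}$ and (i) holds. Property (ii) holds because $z^{a_j}=x_j^{a_j}$, and (iii) follows from (A3) and (\ref{times}).

For $i>j$ we have $s_{u_j}(y_i)=s_{u_j}(x_j)$, by (ii), (A3) and the choice of $y_{r+1}$. Hence (i) and (iii) show that $y_j$ and $y_i$ lie in different parts.
\end{proof}

\section{Robots and moving obstacles in Euclidean space}\label{sec:5}

\subsection{} In this section $p$ is the bundle (\ref{fn}), where $n,m\ge1$ and $d\ge2$. A point of $E$ is written as $(z,o)$, where $z=(z_1,\dots,z_n)$ are the robots and $o=(o_1,\dots,o_m)$ are the obstacles. Fix a clearance $\rho>0$. A task consists of an initial state $(z,o)\in E$ and target positions $w\in\Conf(\R^d,n)$. The target is available under the conditions $o'\in B$ if $|w_i-o'_j|\ge\rho$ for all $i,j$, and it is then the state $(w,o')$. So the robots know where they must go, but not where the obstacles will stop. We do not claim or use regularity of this family.

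\begin{theorem}\label{thm:fn}
For this family of tasks, with $0\le h\le\infty$ and $r$ as in (\ref{r}),
\begin{equation}\label{fnvalue}
\tc_h=\begin{cases}
2n+m-1+r\cdot\min(n,m), & d \mbox{ odd},\\
2n+m-2+r\cdot\min(n,m), & d \mbox{ even}.
\end{cases}
\end{equation}
Every partition of the inputs into sets on which a given algorithm is continuous has at least $\tc_h+1$ parts.

Suppose that $h<\infty$, and that an algorithm is defined, and satisfies {\rm (A1)--(A3)}, only for smooth motions in which every obstacle has speed at most $v$. Then the same lower bound on the number of parts holds, with $r$ in (\ref{fnvalue}) replaced by any integer $r'\ge0$ such that $r'(h+\delta+2\rho/v)<T$.
\end{theorem}

The last statement applies to reaction mechanisms. Assign to each task, in any manner, a smooth complete infinitesimal lifting function in the sense of \cite[\S 4]{FKP}. Integrating it gives a map on smooth inputs which satisfies (A1) and (A3) with $h=0$. The same is true if one allows memory or switching between mechanisms. So any such scheme with a guaranteed settling time has a number of domains of continuity growing at least linearly in $T$.

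Below we write $k=\min(n,m)$, $l=\max(n,m)$ and $N=2n+m-1+rk$.

\subsection{The lower bound} It suffices to treat an integer $r\ge0$ such that either $r=0$ or $r(h+\delta+2\rho/v)<T$. The number $r$ in (\ref{r}) has this property for large $v$.

We use a family of inputs modelled on the familiar planetary cycles in configuration spaces, see \cite{FH}. It is parametrised by the product $\Sigma$ of $N$ spheres $S^{d-1}$, with coordinates
$$\alpha_2,\dots,\alpha_l;\qquad\beta_1,\dots,\beta_n;\qquad\omega_{ij}\quad(1\le i\le k,\ 0\le j\le r).$$
Let $\Lambda$ be large, and put $q_1=0$ and $q_i=\Lambda^i\alpha_i$ for $2\le i\le l$. The targets and the initial positions of the robots are
$$w_i=q_i,\qquad z_i=\Lambda^{l+n+1-i}\beta_i,\qquad i=1,\dots,n.$$
An obstacle with number $i>k$ stays at $q_i$. Put $\tau_0=0$ and $\tau_j=jT/r$ for $1\le j\le r$. An obstacle with number $i\le k$ stands at $q_i+\rho\,\omega_{ij}$ during $[\tau_j,\tau_j+h+\delta]$ for $j<r$, and at $q_i+\rho\,\omega_{ir}$ from time $\tau_r$ on. Between these pauses it moves along straight segments. They have length at most $2\rho$, and the time available exceeds $2\rho/v$. So one fixed parametrisation makes all these motions smooth, with speed at most $v$.

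For large $\Lambda$ this defines a continuous map $\Sigma\to\cX$. Let $x$ be in its image. Then each $x^{\tau_j}$ is also in the image, and it agrees with $x$ up to time $\tau_j+\delta+h$. By (A2) and (A3), {\it on the input $x$ the robots are at the targets $w$ at each of the times $\tau_j+\delta$.}

A partition of the inputs induces a partition of $\Sigma$. Let $G$ be one of its parts. For two distinct bodies, the direction from the second to the first at time $t$ defines a map $G\to S^{d-1}$. Since the algorithm is continuous on $G$ and there are no collisions, the homotopy class of this map does not depend on $t$. For large $\Lambda$ the directions at the following times are uniformly close, and hence homotopic, to the coordinates shown. In the first line ``body $i$'' means robot $i$ if $l=n$, and obstacle $i$ otherwise.
$$
\begin{array}{l|c|l}
\mbox{pair of bodies} & \mbox{at time } 0 & \mbox{later}\\ \hline
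\mbox{robot $1$, body $i$}\quad(2\le i\le l) & \beta_1 & -\alpha_i\ \mbox{ at time }\delta\\
\mbox{robot $i$, obstacle $1$}\quad(2\le i\le n) & \beta_i & \alpha_i\ \mbox{ at time }\delta\\
\mbox{robot $i$, obstacle $i$}\quad(1\le i\le k) & \beta_i & -\omega_{ij}\ \mbox{ at time }\tau_j+\delta,\ \ 0\le j\le r
\end{array}
$$
Join two coordinates of $\Sigma$ by an edge if the table compares them. We obtain a connected graph with $N$ vertices and $(l-1)+(n-1)+(r+1)k=N-1$ edges, that is, a tree.

We use Alexander--Spanier cohomology with rational coefficients. Let $\zeta_1,\dots,\zeta_N$ be the basis of $H^{d-1}(\Sigma)$ given by the factors. Each edge $ab$ gives a class $\zeta_a\pm\zeta_b$ which vanishes on every part $G$. As the graph is a tree, these $N-1$ classes are linearly independent. Let $H$ be their span.

In a metrisable space, a class which vanishes on a subset vanishes on an open neighbourhood of it \cite{Sp78}. A product of classes, each vanishing on the corresponding set of an open cover, is zero. Hence the number of parts exceeds the length of any nonzero product of elements of $H$.

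If $d$ is even then $H^*(\Sigma)$ is an exterior algebra, and the product of the $N-1$ edge classes is nonzero. If $d$ is odd then the $\zeta_a$ commute and have square zero. Every vertex lies on an edge, so $H$ contains a class $\zeta=\sum c_a\zeta_a$ with all $c_a\ne0$, and
$$\zeta^N=N!\,c_1\cdots c_N\,\zeta_1\cdots\zeta_N\ne0.$$
So there are at least $N$ parts for $d$ even and at least $N+1$ parts for $d$ odd. This proves all the lower bounds in Theorem \ref{thm:fn}.

\subsection{The escape manoeuvre} For the upper bound we count coincidences among projections to a line. This device, and the choice of a moving line for even $d$, are taken from \cite{FW23,FP2}.

Choose orthogonal unit vectors $\be,\be^\perp\in\R^d$ depending continuously on the task. For $d$ odd we take them constant. For $d$ even we let $\be$ be the direction of $z_1-o_1$ if $n\le m$, and the direction of $w_1-w_2$ if $n>m$; we then put $\be^\perp=\sqrt{-1}\,\be$ in $\R^d=\mathbb C^{d/2}$.

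Call $\langle a,\be\rangle$ {\it the height} of a point $a\in\R^d$. For a tuple $y$ of points, let $\mu(y)$ be its length minus the number of distinct heights in it. For two tuples put $\mu(y\,|\,y')=\mu(y,y')-\mu(y')$. This is the length of $y$ minus the number of heights which occur in $y$ but not in $y'$. Distinct heights remain distinct under small perturbations of the points and of $\be$. This has two consequences:
\begin{itemize}
\item $\mu(y)$ and $\mu(y\,|\,y')$ are upper semicontinuous;
\item on a set where $\mu(y)$ is locally constant, the pattern of equal heights in $y$ is locally constant, and hence so is the value of $\mu$ on any subtuple of $y$.
\end{itemize}

For $o\in B$ let $R=1+\max_j|o_j|$, and let $\pi(o)\in E_o$ be {\it the parking state}, in which robot $i$ is at $(R+i)\be^\perp$. We define a path $\esc(z,o)$ in $E_o$ from $(z,o)$ to $\pi(o)$. Let $\eta$ be the least positive difference of heights in $(z,o)$, or $1$ if all the heights agree. The robots move simultaneously and linearly, in three steps.
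\begin{enumerate}
\item Robot $i$ moves by $\frac{i\eta}{2n}\be$. As soon as this step begins, the heights of the robots become distinct from each other and from those of the obstacles, and they remain so.
\item Keeping its height, robot $i$ moves to the line $(R+i)\be^\perp+\R\be$.
\item Robot $i$ moves along this line to $(R+i)\be^\perp$. These lines are disjoint and contain no obstacles.
\end{enumerate}
No collisions occur. The number $\eta$, and hence the path $\esc(z,o)$, is continuous on any set where $\mu(z,o)$ is locally constant.

\subsection{The upper bound} For $x=((z,o),w,\gamma)\in\cP$ let $\Delta(x)$ be the least distance between a target $w_i$ and an obstacle of $\gamma(T)$. On the closed set $Z=\{\Delta\ge\rho/2\}$ the point
$$y(x)=P_T^{-1}(w,\gamma(T))\in E_o$$
is defined and continuous. For $x\in Z$ we shall specify a path $\lambda'(x)$ in $E_o$ from $(z,o)$ to $y(x)$. Choose a continuous function $\chi:\cP\to I$ which is $0$ where $\Delta\le\rho/2$ and $1$ where $\Delta\ge\rho$. Define a planner by $\lambda(x)(u)=\lambda'(x)(\chi(x)u)$ on $Z$, and by the constant path elsewhere.

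We apply Proposition \ref{prop:replan} with all $\lambda^j=\lambda$. By gluing along closed sets, $\lambda_j$ is continuous on a set $G\subset\cX$ provided that $\lambda'(x^{t_j})$ is continuous on $G_j=\{x\in G;\ x^{t_j}\in Z\}$.

\medskip
{\it The case $n\le m$.} Here we work in the initial fibre. Let $\lambda'(x)$ be $\esc(z,o)$ followed by the reverse of $\esc(y(x))$. If $x^{t_j}\in Z$, write $y(x^{t_j})=(y^j,o)$ and put $\nu_j(x)=\mu(y^j\,|\,o)$. Otherwise put $\nu_j(x)=0$. As $Z$ is closed, $\nu_j$ is upper semicontinuous. Consider
$$\nu=\mu(z,o)+\sum_{j=0}^r\nu_j\ \le\ (n+m-1)+(r+1)n=N.$$
On a level set $G$ of $\nu$ all the summands are locally constant, by Lemma \ref{lm:sum}. So $\mu(o)$ is locally constant on $G$, and $\mu(y^j,o)$ is locally constant on $G_j$. Hence both escape paths in $\lambda'(x^{t_j})$ are continuous on $G_j$, and $\nu$ is a rank function for $(\lambda_0,\dots,\lambda_r)$. For $d$ even the points $z_1$ and $o_1$ have different heights, so $\nu\le N-1$.

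\medskip
{\it The case $n>m$.} Here we work in the fibres over the configurations $o^j=\gamma(t_j)$, where the targets are the same for all $j$. Write $P_{t_0}(z,o)=(z^0,o^0)$. Let $\lambda'(x)$ be the concatenation of the following three paths:
\begin{enumerate}
\item the path $P_{t_0}^{-1}\circ\esc(z^0,o^0)$;
\item the path $P_t^{-1}\pi(\gamma(t))$, where $t$ runs linearly from $t_0$ to $T$;
\item the reverse of $P_T^{-1}\circ\esc(w,\gamma(T))$.
\end{enumerate}
The second path is continuous in $x$. The escape paths which occur in $\lambda'(x^{t_j})$ are $\esc(z^0,o^0)$ and $\esc(w,o^j)$. Consider
$$\nu=\mu(w)+\mu(z^0\,|\,o^0)+\sum_{j=0}^r\mu(o^j\,|\,w)\ \le\ (n-1)+n+(r+1)m=N.$$
On a level set of $\nu$ all the summands are locally constant. Hence so are the numbers $\mu(w,o^j)$, then $\mu(o^0)$, and then $\mu(z^0,o^0)$. Again $\nu$ is a rank function for $(\lambda_0,\dots,\lambda_r)$. For $d$ even the points $w_1$ and $w_2$ have different heights, so $\nu\le N-1$.

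\medskip
In both cases Proposition \ref{prop:replan} gives the upper bound in (\ref{fnvalue}). This completes the proof of Theorem \ref{thm:fn}. \qed

\section{Examples: two discs, principal bundles and a telescope}\label{sec:6}

In this section we compute $\kappa$ in several cases.

\subsection{Two discs on the plane} In the model of \cite[\S 5]{FKP}, a controlled unit disc with centre $c_M$ avoids a unit disc with centre $c_N$. Thus $B=\R^2$ and $E=\{(c_M,c_N);\ |c_M-c_N|\ge2\}$. Fix the initial state and take the target $c_M=0$, which is available when $|c_N|\ge2$. We may use translations as the transport. In the coordinate $c_M-c_N$ on the fibre, the map (\ref{fc}) is $\gamma\mapsto-\gamma(T)$. It is a homotopy equivalence onto $F\simeq S^1$, so $\kappa=1$. Hence
$$\tc_\infty=1,\qquad\tc_h=r+1,$$
although the bundle is trivial. By Theorem \ref{thm:part}, arbitrary partitions do no better.

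\subsection{Principal bundles} Let $p$ be a principal bundle with connected Lie group $G$, and consider the family of terminal states. Then $\tc[p:E\to B]=\cat(G)$ by \cite[Proposition 4.3]{CFW21}. Suppose that the inclusion of the fibre is null-homotopic, as it is for the Hopf bundle $S^3\to S^2$. Then $\partial:\Omega B\to G$ has a right homotopy inverse, so $\cat(\partial)=\cat(G)$. Corollary \ref{cor:main} gives
$$\tc_h=(r+1)\cdot\tc[p:E\to B].$$
For these bundles the loss of foresight multiplies the value in \cite[Theorem 8]{FKP} by the largest possible factor.

\subsection{Bundles with a section}\label{sec:section} Suppose that, for some task $c$ of a regular family, $\sigma(\cdot,c)$ extends to a continuous section $\bar\sigma$ of $p$ over $B$. Then $P_t^{-1}\bar\sigma(\gamma(t))$, $0\le t\le T$, is a null-homotopy of the map (\ref{fc}). So $\kappa=0$, and $\tc_h\le\cat(C)$ even for $h=0$.

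The bundle (\ref{fn}) has a section, given by the parking state. Its complexity for the family of terminal states is therefore bounded. Thus the growth in Theorem \ref{thm:fn} disappears if the robots are told where the obstacles will stop, even if they know neither the route nor the moment of the stop.

\subsection{Growth which no sequential problem detects}\label{sec:phantom} In \S\ref{sec:5} we used (A3) only to force a visit to the target at each pause. The following example shows that such forced visits cannot explain Theorem \ref{thm:main}.

Let $A$ be the infinite mapping telescope of the maps $S^1\to S^1\to\cdots$ of degree $2$. It is a locally finite $2$-dimensional polyhedron, and we embed it as a closed subset of $B=\R^5$. We have $H^2(A;\Z)=\mathrm{Ext}(\Z[1/2],\Z)\ne0$. By Hopf's classification theorem there is an essential map $\varphi:A\to S^2$. This is a classical phantom map: each compact subset of $A$ lies in a finite telescope, which is homotopy equivalent to $S^1$, and on which $\varphi$ is therefore null-homotopic.

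Let $E=B\times S^2$, fix an initial state, and take the target $\sigma(b)=(b,\varphi(b))$ for $b\in A$. Since $B$ is contractible, $\kappa=\cat(\varphi)=1$. Hence $\tc_h=r+1$.

On the other hand, with full foresight there is an algorithm of complexity $1$ which is at the target {\it at every time $t\ge\delta$ at which the target is available}. Indeed, for each integer $i\ge1$ the restriction of $\varphi$ to $A\cap\{|b|\le i\}$ is null-homotopic. By Borsuk's homotopy extension theorem it extends to a map $\varphi_i:B\to S^2$. Let $H_i:B\times I\to S^2$ be a homotopy from the constant map at the initial position to $\varphi_i$. Put
$$s(\gamma)(t)=\big(\gamma(t),\,H_i(\gamma(t),\min(t/\delta,1))\big),\qquad i=\lfloor\max|\gamma|\rfloor+1.$$
The indicator function of the closed set $\{\gamma;\ \max|\gamma|\in\Z\}$ is a rank function for $s$.

\medskip
{\it Conclusions:}

(1) For a regular family of tasks with a guaranteed settling time, a finite horizon keeps the complexity bounded on long missions exactly when the map (\ref{fc}) is null-homotopic. Otherwise the complexity grows like $\kappa\,T/(h+\delta)$, however much memory the system has.

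(2) For a single task, and for the robots of \S\ref{sec:5}, replanning at equal intervals attains the least possible complexity under assumption (\ref{r}).

\section{Appendix: Proof of Lemma \ref{lm:tech}}

Using $p$ and a smooth embedding into a Euclidean space, we regard $E$ as a subset of $B\times\R^q$. A fibrewise tubular neighbourhood gives an open set $O\supset E$ and a retraction $\varrho:O\to E$ which commutes with the projections to $B$. If $F$ has boundary, we first attach a fibrewise open collar to $E$, and then compose the retraction with the collapse of this collar. A path in $\{\gamma(0)\}\times\R^q$ is determined by its $\R^q$-coordinate.

\begin{proof}[Proof of (a)]
The given plans and the map $f$ prescribe the $\R^q$-coordinate on the closed subset $(Z\times I)\cup(Y\times\{0,1\})$ of the metrisable space $Y\times I$. Extend it to $Y\times I$ by Tietze's theorem. The set $V$ of points of $Y$ whose whole path lies in $O$ is open and contains $Z$. Applying $\varrho$ gives a continuous family of plans on $V$.
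\end{proof}

\begin{proof}[Proof of (b)]
The same argument with $Y\times\{0\}$ in place of $Y\times\{0,1\}$ extends $\lambda$ to an open set $V\supset Z$. Choose a continuous function $\chi:Y\to I$ with support in $V$ and equal to $1$ on $Z$. Use the path $u\mapsto\lambda(x)(\chi(x)u)$ for $x\in V$, and the constant path at $e_c$ elsewhere.
\end{proof}

\begin{proof}[Proof of (c)]
Consider the pairs $(\lambda,\lambda')$ for which all the segments $[\lambda(u),\lambda'(u)]$, $u\in I$, lie in $O$. They form an open neighbourhood of the diagonal. Choose a continuous function $\chi=\chi(\lambda,\lambda')\in I$ which equals $1$ on the diagonal and vanishes outside this neighbourhood. The segment $[\lambda(\chi),\lambda'(\chi)]$ then always lies in $O$, since for $\chi=0$ it is a point of $E$. The path $J(\lambda,\lambda')$ goes back along $\lambda$ from $\lambda(1)$ to $\lambda(\chi)$, follows the image of this segment under $\varrho$, and goes forward along $\lambda'$ to $\lambda'(1)$. Each part takes one third of the time. For $\lambda=\lambda'$ all three parts are constant.
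\end{proof}

\begin{proof}[Proof of (d)]
Let $y=(c,\gamma)$. By regularity there is a continuous map $\beta$ from a neighbourhood of $c$ to $B$ with $(\beta(c'),c')\in A$ and $\beta(c)=\gamma(T)$. Choose $0<\eta<(T-a)/2$ so that each of the arcs $\gamma([a,a+\eta])$ and $\gamma([T-\eta,T])$ lies in a chart homeomorphic to a Euclidean space. For $z=(c',\alpha)$ near $y^a$ put $\Theta(z)=(c',\gamma')$, where, using these charts,
$$\gamma'(t)=\begin{cases}
\alpha(t), & 0\le t\le a,\\
\gamma(t)+\big(1-\frac{t-a}\eta\big)(\alpha(a)-\gamma(a)), & a\le t\le a+\eta,\\
\gamma(t), & a+\eta\le t\le T-\eta,\\
\gamma(t)+\big(1-\frac{T-t}\eta\big)(\beta(c')-\gamma(T)), & T-\eta\le t\le T.
\end{cases}$$
The path $\gamma'$ ends at $\beta(c')$, so $\Theta(z)\in\cX$. The remaining properties are clear from the formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dB} M. de Brecht, \textit{Levels of discontinuity, limit-computability, and jump operators}, arXiv:1312.0697.

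\bibitem{CFW21} D.C. Cohen, M. Farber and S. Weinberger, \textit{Topology of parametrized motion planning algorithms}, SIAM J. Appl. Algebra Geom. 5 (2021), 229--249.

\bibitem{CFW22} D.C. Cohen, M. Farber and S. Weinberger, \textit{Parametrized topological complexity of collision-free motion planning in the plane}, Ann. Math. Artif. Intell. 90 (2022), 999--1015.

\bibitem{Dra} A. Dranishnikov, \textit{On the Lusternik--Schnirelmann category of spaces with 2-dimensional fundamental group}, Proc. Amer. Math. Soc. 137 (2009), 1489--1497.

\bibitem{FH} E. Fadell and S. Husseini, \textit{Geometry and topology of configuration spaces}, Springer, Berlin, 2001.

\bibitem{FGY} M. Farber, M. Grant and S. Yuzvinsky, \textit{Topological complexity of collision free motion planning algorithms in the presence of multiple moving obstacles}, Contemp. Math. 438 (2007), 75--83.

\bibitem{FKP} M. Farber, S. Kurz and M. Pillin, \textit{Autonomous motion in changing environment, fibrations and reaction mechanisms}, arXiv:2511.11042.

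\bibitem{FP1} M. Farber and A.K. Paul, \textit{Sequential parametrized motion planning and its complexity}, Topology Appl. 321 (2022), 108256.

\bibitem{FP2} M. Farber and A.K. Paul, \textit{Sequential parametrized motion planning and its complexity, II}, arXiv:2212.01091.

\bibitem{FW23} M. Farber and S. Weinberger, \textit{Parametrized motion planning and topological complexity}, Algorithmic Foundations of Robotics XV, Springer, 2023, 1--17.

\bibitem{Her} P. Hertling, \textit{Topological complexity with continuous operations}, J. Complexity 12 (1996), 315--338.

\bibitem{Hus} D. Husemoller, \textit{Fibre bundles}, third edition, Springer, New York, 1994.

\bibitem{Ost} P.A. Ostrand, \textit{Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc. 71 (1965), 619--622.

\bibitem{Pau} A. Pauly, \textit{On the (semi)lattices induced by continuous reducibilities}, arXiv:0903.2177.

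\bibitem{Rud} Yu.B. Rudyak, \textit{On higher analogs of topological complexity}, Topology Appl. 157 (2010), 916--920.

\bibitem{Sp78} E.H. Spanier, \textit{Tautness for Alexander--Spanier cohomology}, Pacific J. Math. 75 (1978), 561--563.

\bibitem{Zie} M. Ziegler, \textit{Real computation with least discrete advice: a complexity theory of nonuniform computability}, arXiv:0811.3782.

\end{thebibliography}

\end{document}
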